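# Fully copositive matrices: finding a feasible complementary basis and testing $Q_0$ in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A square matrix is fully copositive ($C_0^f$) if all its principal pivotal transforms are copositive. Murthy and Parthasarathy showed that a finite pivoting method processes Linear Complementarity Problems (LCPs) with $C_0^f\cap Q_0$-matrices. They also characterized $Q_0$ within $C_0^f$ by a condition on all the transforms. We prove that, for every rational $C_0^f$-matrix $A$ and every rational $q$, one can find a feasible complementary basis, or decide that there is none, in polynomial time. The matrix need not be in $Q_0$ and may have negative principal minors. This settles the LCP whenever $q$ is not on the boundary of the set of solvable right-hand sides, and for every $q$ when $A\in Q_0$. Our second result is a polynomial time test of whether a rational $C_0^f$-matrix is in $Q_0$. Unless P = NP, neither result extends to $P_0$-matrices. We also show that solvability for unrestricted $q$ is NP-hard within $C_0^f$, and that recognizing $C_0^f$ is coNP-complete.

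*Keywords:* Linear complementarity problem; Fully copositive matrices; Principal pivoting; Computational complexity

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the Linear Complementarity Problem $(q,A)$ asks for a vector $z$ with

$$z\ge 0,\qquad w=Az+q\ge 0,\qquad z^tw=0. \tag{1}$$

We write $F(q,A)$ for the polyhedron defined by the inequalities in (1), and $S(q,A)$ for the set of solutions. The matrix $A$ is in $Q$ if $(q,A)$ is solvable for all $q$. It is in $Q_0$ if $(q,A)$ is solvable for all $q$ with $F(q,A)\neq\emptyset$. Our general reference is [1].

Murthy and Parthasarathy [2] introduced the fully copositive matrices, which lie between the positive semidefinite (PSD) and the fully semimonotone matrices. In [3] they proved that $C_0^f\cap Q_0\subseteq P_0$, and that Graves's and Lemke's algorithms process this class. They also gave a criterion for a $C_0^f$-matrix to be in $Q_0$, and conjectured that every such matrix is PSD. Mohan, Neogy and Das [4] disproved the conjecture. Miri and Effati [5] have recently extended the inclusion in $P_0$ to all fully semimonotone $Q_0$-matrices, which was Stone's conjecture.

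These results leave the computational questions open. The algorithms in [3] need the $Q_0$ hypothesis and carry no polynomial bound, and the criterion for $Q_0$ involves up to $2^n$ matrices. The interior point methods of [6], and their recent improvements [7,8], have running times governed by the handicap of $A$ or of a rescaling of $A$. The handicap is finite only for sufficient matrices, which all belong to $P_0\cap Q_0$. A fully copositive matrix need belong to neither class.

In Sections 3 and 4 we give a polynomial algorithm which, for any rational $A\in C_0^f$ and $q$, finds a feasible complementary basis or shows that none exists (Theorem 4.3). Such a basis is what a principal pivoting method looks for. The proof has two parts. First, copositivity of the transform at an unknown feasible basis supplies cutting planes that lead to some solution. Second, if one feasible basis exists, then every extreme point solution comes from a feasible basis.

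In Section 5 we replace the $2^n$ conditions of [3] by at most $n$ complementarity problems and one rank condition. This gives a polynomial test for $Q_0$ within $C_0^f$. Section 6 contains the hardness results. One of them shows that the characterization of $P_0\cap Q_0$ by Aganagic and Cottle [9] has no polynomial counterpart unless P = NP.

The cutting plane step has close precedents. For PSD matrices, the inequality of Lemma 3.1 is the one used by Mangasarian and McLinden [10] to bound solutions. Ye and Pardalos [11] found a class of nonconvex LCPs that potential reduction solves in polynomial time. It contains the problems with $A$ copositive and $q\ge0$, and Theorem 3.2 exploits the same phenomenon in an unknown transform. For variational inequalities, a monotonicity condition at a single solution is combined with the ellipsoid method in [12].

## 2. Notation and background

Let $\bar n=\{1,\dots,n\}$. The complement of $\alpha\subseteq\bar n$ is $\bar\alpha$, and $e_i$ is the $i$th unit vector. A matrix $A$, symmetric or not, is PSD if $x^tAx\ge0$ for all $x$, and copositive if this holds for all $x\geq 0$. It is in $P$ ($P_0$) if its principal minors are positive (nonnegative). Running times refer to the binary length of rational input.

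We call $\alpha\subseteq\bar n$ a *basis* if $\det A_{\alpha\alpha}\ne0$; the empty set is a basis. Its *nonbasic variables* are $w_\alpha$ and $z_{\bar\alpha}$, and its *basic variables* are $z_\alpha$ and $w_{\bar\alpha}$. Solving $w=Az+q$ for the basic variables $y$ in terms of the nonbasic variables $x$ gives

$$y=Mx+p.$$

Here $M=\wp_\alpha(A)$ is the principal pivotal transform (PPT) of $A$. A set $\gamma$ is a basis of $M$ if, and only if, the symmetric difference $\alpha\Delta\gamma$ is a basis of $A$. In that case $\wp_\gamma(M)=\wp_{\alpha\Delta\gamma}(A)$ (see [1]).

The *basic point* $z^\alpha$ is the unique $z$ at which the nonbasic variables vanish. The basis is *feasible* if $p\ge0$. Then $z^\alpha$ solves $(q,A)$, and we call it a *basic solution*. For fixed $\alpha$, the vectors $q$ for which $\alpha$ is feasible form a *full complementary cone*. The set $K(A)=\{q:S(q,A)\ne\emptyset\}$ is the union of these cones and finitely many cones of lower dimension.

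**Definition 2.1** ([2]). $A\in C_0^f$ if $\wp_\alpha(A)$ is copositive for each basis $\alpha$.

The class is closed under PPTs. For a basis $\alpha$, let $T_\alpha x$ have $i$th coordinate $(Ax)_i$ if $i\in\alpha$, and $x_i$ otherwise. The matrix $T_\alpha$ is nonsingular. With $M=\wp_\alpha(A)$, the numbers $(T_\alpha x)_i$ and $(MT_\alpha x)_i$ are $x_i$ and $(Ax)_i$ in some order. Hence

$$T_\alpha^t(M+M^t)T_\alpha=A+A^t. \tag{2}$$

So $M$ is copositive exactly when $x^tAx\geq0$ on the cone

$$N_\alpha=\{x:\ (Ax)_\alpha\ge0,\ x_{\bar\alpha}\ge0\}.$$

The following facts are standard.

**Lemma 2.2.**

(a) *Suppose $\wp_\alpha(A)$ is copositive, $u\in N_\alpha$ and $u^tAu=0$. Then $v^t(A+A^t)u\ge0$ for all $v\in N_\alpha$.*

(b) *Suppose $A$ is copositive, $u\ge0$ has support $\sigma$, and $u^tAu=0$. Then $A_{\sigma\sigma}$ is PSD.*

**Proof.** For (a), expand $(u+\varepsilon v)^tA(u+\varepsilon v)\ge0$ for small $\varepsilon>0$. For (b), take any $v$ supported in $\sigma$. Small $\varepsilon$ of both signs are now allowed, so the linear term vanishes and $v^tAv\ge0$. □

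We shall use two published theorems.

**Theorem 2.3** ([3, Theorem 3.3]). *A matrix $A\in C_0^f$ is in $Q_0$ if, and only if, $(M+M^t)e_i=0$ for every PPT $M$ of $A$ and every $i$ with $m_{ii}=0$.*

**Theorem 2.4** ([13, Theorem 6.4.1]). *Let $X\subseteq\mathbb R^n$ be a polyhedron definable by rational inequalities, each of binary length at most a given number $\ell$. Suppose an oracle, given a rational $z$, either asserts that $z\in X$ or returns $c$ with $c^tz>c^tz'$ for all $z'\in X$. Then one can find a point of $X$, or conclude that $X=\emptyset$, in oracle-polynomial time in $n$ and $\ell$.*

The matrix $\begin{bmatrix}0&1\\1&0\end{bmatrix}$, considered in [3], is fully copositive and lies outside both $P_0$ and $Q_0$. The next example shows that a failure of $Q_0$ need not show itself in a zero diagonal entry or in reducibility.

**Example 2.5.** Let

$$A=\begin{bmatrix}1&-1&0&0\\-1&1&1&0\\0&0&1&-1\\1&-1&-1&1\end{bmatrix}.$$

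With $r=x_1-x_2$ and $s=x_3-x_4$, we have

$$Ax=(r,\ x_3-r,\ s,\ r-s)^t,\qquad x^tAx=r^2-rs+s^2+x_1x_3.$$

No basis contains both 1 and 2, and the only basis containing both 3 and 4 is $\{2,3,4\}$. The identities

$$x_1=(Ax)_1+x_2,\qquad x_3=(Ax)_3+x_4=(Ax)_2+(Ax)_3+(Ax)_4$$

therefore show that $x_1,x_3\ge0$ on every $N_\alpha$. Thus $A\in C_0^f$.

The problem $(-e_1,A)$ has the feasible point $(1,0,1,1)^t$. A solution $x$ would satisfy $x_3\ge r\ge1$, and hence $s=0$. Then $x_4=x_3>0$ and $w_4=r>0$, which is impossible. So $A\notin Q_0$, and no positive rescaling of $A$ has finite handicap.

## 3. Algorithmic aspects

Put $f(z)=z^t(Az+q)$, so that $\nabla f(z)=(A+A^t)z+q$. The function $f$ is nonnegative on $F(q,A)$, and its zeros there are the solutions. It need not be convex.

**Lemma 3.1.** *Suppose $\alpha$ is a feasible basis and $\wp_\alpha(A)$ is copositive. Then*

$$\nabla f(z)^t(z-z^\alpha)\ \ge\ f(z)\qquad\text{for all } z\in F(q,A). \tag{3}$$

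**Proof.** Let $d=z-z^\alpha$. The coordinates of $T_\alpha d$ are the values at $z$ of the nonbasic variables. They are nonnegative, so $d\in N_\alpha$ and $d^tAd\ge0$. Now use

$$0=f(z^\alpha)=f(z)-\nabla f(z)^td+d^tAd.\qquad\square$$

In fact, (3) holds for all $q$ and all feasible bases only if $A\in C_0^f$. For suppose $M=\wp_\alpha(A)$, $x\ge0$ and $x^tMx<0$. Choose $q$ so that $p\ge0$ and $Mx+p\ge0$. Then (3) fails at the point whose nonbasic variables equal $x$.

**Theorem 3.2.** *There is a polynomial algorithm which, given any rational $A$ and $q$, either finds a solution of $(q,A)$ or correctly reports that no feasible basis has a copositive PPT.*

**Proof.** If some feasible basis has a copositive PPT, fix one such basis $\alpha$ and let $X=\{z^\alpha\}$. Otherwise let $X=\emptyset$. Although $X$ is unknown, Cramer's rule gives in advance a polynomial bound $\ell$ for Theorem 2.4.

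Run the algorithm of that theorem. If a query point $z$ is a solution, output it and stop. Otherwise $z\notin X$, and we answer with

- $c=-e_i$, if some $z_i<0$;
- $c=-A^te_i$, if $z\ge0$ and some $(Az+q)_i<0$;
- $c=\nabla f(z)$, if $z$ is feasible.

If $X\neq\emptyset$, then $c^tz>c^tz^\alpha$ in each case. In the last case this follows from (3) and $f(z)>0$. In particular, if $c=0$ we may stop and report that $X$ is empty. When $X$ is empty, every answer is valid.

All answers are computed in polynomial time. Unless it was stopped earlier, the algorithm returns the solution $z^\alpha$ or concludes that $X=\emptyset$. □

The solution found may fail to be basic, and finding it does not tell us whether a feasible basis exists. To decide this we need Theorem 4.2 below and the following special case of matroid intersection.

**Lemma 3.3.** *Given a rational matrix $A$ and sets $\sigma\subseteq\tau\subseteq\bar n$, one can find in polynomial time a basis $\beta$ with $\sigma\subseteq\beta\subseteq\tau$, or conclude that there is none.*

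**Proof.** We maintain a basis $\alpha\subseteq\tau$, initially empty. Suppose $k\in\sigma\setminus\alpha$. Let $M=\wp_\alpha(A)$ and $J=\tau\setminus(\sigma\cap\alpha)$. Form the directed graph on $J$ with an arc $i\to j$ whenever $m_{ij}\ne0$, loops included.

If $\beta$ exists, then $\alpha\Delta\beta\subseteq J$ is a basis of $M$ containing $k$. A nonzero term of the corresponding determinant gives a cycle through $k$. So if $k$ lies on no cycle, we may stop with a negative answer.

Otherwise, let $\gamma$ be the vertex set of a shortest cycle through $k$. In any nonzero term of $\det M_{\gamma\gamma}$, the cycle through $k$ must cover $\gamma$. It must also visit the vertices in order of their distance from $k$. Hence there is exactly one nonzero term, and $\alpha\Delta\gamma\subseteq\tau$ is a basis. It contains $\sigma\cap\alpha$ and $k$, so at most $n$ such pivots are needed. □

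### 3.1. The algorithm

*Step 0:* Input rational $A\in C_0^f$ and $q$.

*Step 1:* Run the algorithm of Theorem 3.2. If it finds no solution, report that there is no feasible basis and stop.

*Step 2:* Take the smallest face of $F(q,A)$ containing the solution found. Compute an extreme point $z$ of this face, and put $w=Az+q$.

*Step 3:* Apply Lemma 3.3 with $\sigma=\{i:z_i>0\}$ and $\tau=\{i:w_i=0\}$. Output the basis if one is found. Otherwise report that there is no feasible basis.

A variable that vanishes at the solution from Step 1 vanishes on the whole face in Step 2. So $z$ is a solution and $\sigma\subseteq\tau$. It remains to justify the negative answer in Step 3, which is given after only one extreme point has been examined.

## 4. Main result

We begin with a substitute for Lemmas 3.1 and 3.2 of [3] that does not assume $Q_0$. As there, the proof uses a double pivot.

**Lemma 4.1.** *Suppose $A\in C_0^f$, $a_{jj}=0$, and $a_{kj}<0$ for some $k$. Then $(A+A^t)e_j=0$.*

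**Proof.** Let $c=(A+A^t)e_j$, so that $c_j=0$. Lemma 2.2(a), applied to $e_j\in N_\emptyset$, gives $c\ge0$. Thus $a_{jk}\ge-a_{kj}>0$, and $\alpha=\{j,k\}$ is a basis.

Since $-e_j\in N_\alpha$, the same lemma gives $c^tv\le0$ for all $v\in N_\alpha$. As $a_{jk}>0$ and $a_{kk}\ge0$, we have $e_k\in N_\alpha$. Hence $c_k=0$.

For $i\notin\alpha$, let $v=e_i+\lambda(e_k-e_j)$. Then

$$(Av)_j=a_{ji}+\lambda a_{jk},\qquad (Av)_k=a_{ki}+\lambda(a_{kk}-a_{kj}).$$

So $v\in N_\alpha$ for large $\lambda$, and $c_i=c^tv\le0$. Therefore $c=0$. □

For a PSD matrix, the polyhedron $G$ in the next theorem is the whole solution set, by a result of Adler and Gale [14]. For a fully copositive matrix the solution set may be nonconvex, but $G$ still describes all the basic solutions.

**Theorem 4.2.** *Suppose $A\in C_0^f$ and $(q,A)$ has a basic solution $z^*$. Let*

$$G=\{z\in F(q,A):\ (A+A^t)(z-z^*)=0,\ \ q^t(z-z^*)=0\}.$$

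*Then $G\subseteq S(q,A)$, and the following conditions on $z$ are equivalent:*

(a) *$z$ is a basic solution;*

(b) *$z$ is a solution and an extreme point of $F(q,A)$;*

(c) *$z$ is an extreme point of $G$.*

**Proof.** Expanding $f$ at $z^*$ shows that

$$(A+A^t)(z-z^*)=0\quad\Longrightarrow\quad f(z)=q^t(z-z^*). \tag{4}$$

Hence $G\subseteq S(q,A)$. Clearly (a) implies (b). Assume (b). We shall reach $z$ from $z^*$ through feasible bases, and obtain both (a) and (c).

Among the bases with basic point $z^*$, choose one with the fewest nonbasic variables positive at $z$. Write its system as $y=Mx+p$, where $p\ge0$. Let $\hat x$ be the value of $x$ at $z$, and let $\sigma$ be its support. In the equation

$$0=\hat x^tM\hat x+\hat x^tp$$

both terms are nonnegative. So $p_\sigma=0$, and $M_{\sigma\sigma}$ is PSD by Lemma 2.2(b).

We claim that $M_{\sigma\sigma}=0$. A nonzero PSD matrix either has a positive diagonal entry or is skew-symmetric. In both cases it has a nonsingular principal submatrix of order one or two. So if the claim fails, we can pivot on a nonempty $\gamma\subseteq\sigma$. The variables $y_\gamma$ then become nonbasic in place of $x_\gamma$. They vanish at $z^*$ because $p_\gamma=0$, and at $z$ by complementarity. The basic point is therefore still $z^*$, and fewer nonbasic variables are positive at $z$. This contradiction proves the claim.

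Let $H$ be the affine space defined by $x_{\bar\sigma}=0$. It has dimension $|\sigma|$ and contains $z^*$ and $z$. The $n$ variables $x_{\bar\sigma}$ and $y_\sigma$ vanish identically on $H$. Call them *idle*, and call their complements *active*. The polyhedron $F(q,A)\cap H$ is defined within $H$ by nonnegativity of the active variables.

Call a basis *adapted* if it is feasible and exactly $|\sigma|$ of its nonbasic variables are active. The basis chosen above is adapted. For any adapted basis, setting the idle nonbasic variables to zero defines an affine space of dimension $|\sigma|$ containing $H$, and hence equal to $H$. Thus the active rows and columns of its system form a feasible simplex dictionary for $F(q,A)\cap H$.

Consider a simplex pivot in this dictionary, for an adapted basis $\beta$ with PPT $M'$. An active nonbasic variable, of index $j$, enters. An active basic variable, of index $k$, leaves, and $m'_{kj}<0$. The basic variable of index $j$ is idle and vanishes on $H$, so $m'_{jj}=0$. Lemma 4.1 gives

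$$(M'+M'^t)e_j=0. \tag{5}$$

The principal minor of $M'$ on $\{j,k\}$ is therefore $(m'_{kj})^2>0$, and $\beta\Delta\{j,k\}$ is a basis. Its active nonbasic variables are the nonbasic variables of the new dictionary. They vanish at the new vertex, as do all idle variables. So the new vertex is the basic point of $\beta\Delta\{j,k\}$, and this basis is adapted. The step taken is a multiple of $T_\beta^{-1}e_j$, which lies in the kernel of $A+A^t$ by (2) and (5).

Choose a linear function whose unique minimizer on $F(q,A)\cap H$ is the extreme point $z$. The simplex method with an anticycling rule reaches $z$ in finitely many pivots. By what we have shown, $z$ is a basic solution and $(A+A^t)(z-z^*)=0$. By (4), $z\in G$. Being extreme in $F(q,A)$, it is extreme in $G$. This proves (a) and (c).

Finally, assume (c). The smallest face of $F(q,A)$ containing $z$ consists of solutions. Write $z=\bar z+d$, where $\bar z$ is a convex combination of extreme points of this face and $d$ is a recession direction of it. Those extreme points satisfy (b), so they lie in $G$. Hence $\bar z$ and $\bar z+2d$ lie in $G$, which forces $d=0$. Then $z$ must be one of those extreme points, and (b) holds. □

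**Theorem 4.3.** *Suppose $A\in C_0^f$ and $q$ are rational. In polynomial time, the algorithm of Section 3.1 finds a feasible basis of $(q,A)$ or correctly reports that there is none.*

**Proof.** Steps 1 and 3 are polynomial by Theorem 3.2 and Lemma 3.3, and Step 2 is linear programming. A basis output in Step 3 has basic point $z$, so it is feasible.

Conversely, suppose a feasible basis exists. Its PPT is copositive, so Step 1 finds a solution. By Theorem 4.2, the point $z$ from Step 2 equals $z^\beta$ for some basis $\beta$. Necessarily $\sigma\subseteq\beta\subseteq\tau$, so Step 3 outputs a basis. □

**Corollary 4.4.** *Suppose $A\in C_0^f$ and $q$ are rational. Assume that $q$ is not on the boundary of $K(A)$, or that $A\in Q_0$. Then one can find a solution of $(q,A)$, or conclude that there is none, in polynomial time.*

**Proof.** It suffices to show that, under either assumption, $q\in K(A)$ implies that $q$ lies in a full cone. The union of the full cones is closed, and the rest of $K(A)$ lies in finitely many hyperplanes. So this union contains the closure of the interior of $K(A)$, which settles the first case. If $A\in Q_0$, then $K(A)=\{w-Az:w,z\ge0\}$. This is a closed convex cone with nonempty interior, so it is the closure of its interior. □

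Theorem 4.2 also allows optimization over the solution set, provided a feasible basis exists. A linear function that is bounded below on $F(q,A)$ attains its minimum over $S(q,A)$ at an extreme point of $F(q,A)$. It can therefore be minimized over $S(q,A)$ by one linear program over $G$.

## 5. A polynomial test for $Q_0$

By Example 2.5, it is not enough to check the condition of Theorem 2.3 for $A$ alone. We show that a few basic solutions, which Theorem 4.3 can find, reveal any failure.

**Theorem 5.1.** *Suppose $A\in C_0^f$, and let $\gamma=\{k:F(-e_k,A)=\emptyset\}$. The following conditions are equivalent:*

(a) *$A\in Q_0$;*

(b) *$(A+A^t)x=0$ for all $x\in S(0,A)$;*

(c) *both of the following hold:*

- (i) *for each $k\notin\gamma$, the problem $(-e_k,A)$ has a basic solution $z$ with $z_k>0$ or $(A+A^t)z=0$;*
- (ii) *$(A+A^t)x=0$ whenever $x_{\bar\gamma}=0$ and $(Ax)_\gamma=0$.*

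*When these conditions hold, every basic solution of $(-e_k,A)$ has the property in* (i).

**Proof.** *(a) implies (c).* We first show that

$$x_i(Ax)_i=0\ \text{ for all } i\quad\Longrightarrow\quad (A+A^t)x=0. \tag{6}$$

Choose a basis $\alpha$ for which $\xi=T_\alpha x$ has the smallest support, and let $M=\wp_\alpha(A)$. If $\xi_i\neq0$, then $(M\xi)_i=0$. If also $m_{ii}\ne0$, passing to $\alpha\Delta\{i\}$ would replace $\xi_i$ by zero and leave the other coordinates unchanged. So $m_{ii}=0$ on the support of $\xi$. Theorem 2.3 gives $(M+M^t)\xi=0$, and (6) follows from (2).

Condition (ii) is a special case of (6). For $k\notin\gamma$, the problem $(-e_k,A)$ has a basic solution by the proof of Corollary 4.4. If $z$ is any solution with $z_k=0$, then $z_i(Az)_i=0$ for all $i$, and (6) applies. This proves (i) and the last assertion of the theorem.

*(c) implies (b).* Let $x\in S(0,A)$. Suppose $x_k>0$ for some $k\notin\gamma$, and take $z=z^\alpha$ as in (i). Since $Az\ge e_k$ and $x,z,Ax\ge0$, we have

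$$x^t(A+A^t)z=x^tAz+z^tAx\ \ge\ x_k>0. \tag{7}$$

So $(A+A^t)z\ne0$. By (i), $z_k>0$, and in particular $k\in\alpha$.

Put $\beta=\alpha\setminus\{k\}$. Cramer's rule gives $z_k=\det A_{\beta\beta}/\det A_{\alpha\alpha}$, so $\beta$ is a basis. Moreover $T_\beta z=z_ke_k$, while $T_\beta x$ is nonnegative and has $k$th coordinate $x_k$. Hence $x-\varepsilon z\in N_\beta$ for small $\varepsilon>0$. But $x^tAx=0$, so (7) gives

$$(x-\varepsilon z)^tA(x-\varepsilon z)\le-\varepsilon x_k+\varepsilon^2z^tAz<0$$

for small $\varepsilon>0$. This contradicts the copositivity of $\wp_\beta(A)$.

Thus $x_{\bar\gamma}=0$. If $(Ax)_k>0$, then a multiple of $x$ lies in $F(-e_k,A)$, so $k\notin\gamma$. Hence $(Ax)_\gamma=0$, and (ii) gives $(A+A^t)x=0$.

*(b) implies (a).* Let $M=\wp_\alpha(A)$ and $m_{ii}=0$. If the $i$th column of $M$ has a negative entry, then $(M+M^t)e_i=0$ by Lemma 4.1. Otherwise $x=T_\alpha^{-1}e_i$ belongs to $S(0,A)$, and the same conclusion follows from (b) and (2). By Theorem 2.3, $A\in Q_0$. □

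**Corollary 5.2.** *Given a rational matrix $A\in C_0^f$, one can decide in polynomial time whether $A\in Q_0$, and whether $A\in Q$.*

**Proof.** Find $\gamma$ by $n$ linear programs, and check (ii) by Gaussian elimination. For each $k\notin\gamma$, apply Theorem 4.3 to $(-e_k,A)$. Reject if there is no basic solution, or if the one returned lacks the property in (i). By Theorem 5.1, including its last assertion, $A$ passes all these tests exactly when $A\in Q_0$.

Every $q$ is feasible exactly when $\gamma=\emptyset$. So $A\in Q$ if, and only if, $A\in Q_0$ and $\gamma=\emptyset$. □

## 6. Hardness results

The first result shows that the assumption in Corollary 4.4 cannot be dropped, and that Theorem 4.3 does not extend to $P_0$, unless P = NP. NP-hardness of solvability for $P_0$-matrices is due to Kojima, Megiddo, Noma and Yoshise [6, Section 3.4].

**Theorem 6.1.** *The following problems are NP-hard:*

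(a) *deciding whether $(q,A)$ has a solution, for $A\in C_0^f$ with entries in $\{0,1\}$;*

(b) *deciding whether $(q,A)$ has a feasible basis, for $A\in P_0$.*

**Proof.** Take a 3-SAT formula. Use two indices $i,i'$ for each Boolean variable and one index for each clause $C$. In both constructions the columns of the clause indices are zero.

(a) Let $z_i$ and $z_{i'}$ represent the positive and the negative literal. Put

$$w_i=z_{i'},\qquad w_{i'}=0,\qquad w_C=\sum_{l\in C}z_l-1.$$

The matrix is nonnegative and, after reordering, strictly triangular. Its only basis is the empty set, so it is fully copositive. In a solution, opposite literals are never both positive, and every clause contains a literal with positive value. This yields a satisfying assignment. Conversely, a satisfying assignment gives a $0,1$ solution with all $z_C=0$.

(b) Let $C^+$ and $C^-$ be the sets of variables occurring positively and negatively in $C$. Put

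$$w_i=z_{i'},\qquad w_{i'}=1-z_i,\qquad w_C=\sum_{i\in C^+}z_i+\sum_{i\in C^-}(1-z_i)-1.$$

The matrix is block triangular with skew-symmetric diagonal blocks, so it is in $P_0$. Its bases are the unions of pairs $\{i,i'\}$. At the basic point, $z_i=1$ for the chosen pairs and all other coordinates of $z$ are zero. The basis is feasible exactly when this assignment satisfies the formula. □

Next we show that Corollary 5.2 does not extend to $P_0$ either. We use a theorem of Aganagic and Cottle [15]: a $P_0$-matrix $A$ is in $Q$ if, and only if, $S(0,A)=\{0\}$. The translation of min–max equations into an LCP is familiar from stochastic games [16]. For related hardness results on fixed points of such equations, see [17].

**Theorem 6.2.** *It is coNP-hard to decide whether an integer $P_0$-matrix is in $Q_0$.*

**Proof.** Given a 3-SAT formula, represent its literals by the real numbers $\pm u_i$. Let $\varphi(u)$ be the minimum, over all clauses, of the largest literal in the clause. Compute $\varphi$ by a circuit of binary min and max gates, and add the equations

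$$h=\max(0,\varphi),\qquad u_i=\min(h,v_i),\qquad v_i=\max(-h,u_i). \tag{8}$$

Let $g$ list $h$, $u$, $v$ and the gate values, in this order, with the gates in order of evaluation. Each equation has the form $g_j=\max((Bg)_j,(B'g)_j)$ or $g_j=\min((Bg)_j,(B'g)_j)$. Every row of $B$ and $B'$ is zero or a signed unit vector, and $B$ is strictly lower triangular.

Let $E$ be diagonal, with entry $1$ for a max and $-1$ for a min. Define the integer matrix

$$A=E(I-B')(I-B)^{-1}E.$$

If $z=E(I-B)g$, then $Az=E(I-B')g$. So $z\in S(0,A)$ exactly when $g$ satisfies all the equations.

Let $B^\alpha$ take the rows in $\alpha$ from $B'$ and the others from $B$. Since $\det(I-B)=1$, we have $\det A_{\alpha\alpha}=\det(I-B^\alpha)$. The matrix $I-\lambda B^\alpha$ is nonsingular for $0\le\lambda<1$, so this determinant is nonnegative. Thus $A\in P_0$.

Now set all $u_i=0$ and $v_i=1$. Give each gate in turn a value strictly above both its arguments if it is a max, and strictly below both if it is a min. Finally take $h$ large. Then $z>0$ and $Az>0$, so every $q$ is feasible. By [15], $A\in Q_0$ if, and only if, the equations have only the zero solution.

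In any solution of (8), $h\ge0$ and $|u_i|\le h$. If $h=0$, then $g=0$. If $h>0$, then $\varphi(u)>0$, and the signs of $u$ give a satisfying assignment. Conversely, a satisfying vector $u$ with entries $\pm1$ gives a solution with $v=u$ and $h=1$. So $A\in Q_0$ exactly when the formula is unsatisfiable. □

Our last result embeds arbitrary copositive forms in $C_0^f\cap P$. It rules out, unless P = NP, any repair of the conjecture of [3] in which PSD is replaced by another property testable in polynomial time.

**Theorem 6.3.** *Deciding whether a rational matrix is in $C_0^f$ is coNP-complete, even for lower triangular matrices with positive diagonal. Such matrices are in $P$, and hence in $Q_0$.*

**Proof.** Testing copositivity of a symmetric integer matrix is coNP-complete [18]. A basis, together with a certificate that its PPT is not copositive, shows that our problem is in coNP.

Let $B$ be a symmetric integer matrix. We may assume that it has a nonnegative diagonal and no zero row. For each pair $i<j$ with $b_{ij}\ne0$, give a matrix $L$ the row $e_i^t-\operatorname{sgn}(b_{ij})e_j^t$, and give a diagonal matrix $W$ the entry $|b_{ij}|$. Let $D$ be diagonal with $d_{ii}=b_{ii}+\sum_{j\ne i}|b_{ij}|>0$. Then $B=D-L^tWL$. Put

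$$A=\begin{bmatrix}D&0\\2WL&W\end{bmatrix}.$$

Every index set is a basis of $A$, and for $v=(x,\xi)$ we have

$$v^tAv=x^tBx+(\xi+Lx)^tW(\xi+Lx).$$

On every $N_\alpha$ we have $x\ge0$. So if $B$ is copositive, then $A\in C_0^f$.

Conversely, suppose $A\in C_0^f$. Given $x\ge0$, take $\xi=-Lx$. The lower block of $Av$ is then $-W\xi$. Hence $v\in N_\alpha$, where $\alpha$ consists of the lower indices at which $\xi$ is negative. Therefore $x^tBx=v^tAv\ge0$, and $B$ is copositive. □

Thus full copositivity is a hypothesis of Theorem 4.3 and Corollary 5.2, and the algorithms do not verify it. Any basis or solution they return is valid for an arbitrary matrix. The time bounds depend on the binary length of the data, and they say nothing about the number of pivots taken by Graves's or Lemke's algorithm. The instances in Theorem 6.1(b) are degenerate, so that theorem leaves open the case of fully semimonotone matrices with nondegenerate $q$. This case contains the $P$-matrix LCP and is not settled here.

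## References

[1] R.W. Cottle, J.S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[2] G.S.R. Murthy, T. Parthasarathy, Some properties of fully semimonotone $Q_0$-matrices, SIAM Journal on Matrix Analysis and Applications 16 (1995) 1268–1286.

[3] G.S.R. Murthy, T. Parthasarathy, Fully copositive matrices, Mathematical Programming 82 (1998) 401–411.

[4] S.R. Mohan, S.K. Neogy, A.K. Das, On the classes of fully copositive and fully semimonotone matrices, Linear Algebra and its Applications 323 (2001) 87–97.

[5] S.M. Miri, S. Effati, A proof of Stone's conjecture on fully semimonotone matrices, arXiv:2612.48030.

[6] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, 1991.

[7] M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701.

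[8] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

[9] M. Aganagic, R.W. Cottle, A constructive characterization of $Q_0$-matrices with nonnegative principal minors, Mathematical Programming 37 (1987) 223–231.

[10] O.L. Mangasarian, L. McLinden, Simple bounds for solutions of monotone complementarity problems and convex programs, Mathematical Programming 32 (1985) 32–40.

[11] Y. Ye, P.M. Pardalos, A class of linear complementarity problems solvable in polynomial time, Linear Algebra and its Applications 152 (1991) 3–17.

[12] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[13] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[14] I. Adler, D. Gale, On the solutions of the positive semi-definite complementarity problem, Report ORC 75-12, University of California, Berkeley, 1975.

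[15] M. Aganagic, R.W. Cottle, A note on $Q$-matrices, Mathematical Programming 16 (1979) 374–377.

[16] B. Gärtner, L. Rüst, Simple stochastic games and P-matrix generalized linear complementarity problems, in: Fundamentals of Computation Theory, Lecture Notes in Computer Science 3623, Springer, 2005, pp. 209–220.

[17] M. Akian, S. Gaubert, A. Hochart, Ergodicity conditions for zero-sum games, Discrete and Continuous Dynamical Systems 35 (2015) 3901–3931.

[18] K.G. Murty, S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Mathematical Programming 39 (1987) 117–129.
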